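\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gmut}{G_{\mathrm{mut}}}
\newcommand{\Gsym}{G_{\mathrm{sym}}}
\newcommand{\Geps}{G_{\mathrm{eps}}}
\newcommand{\Split}{\mathcal{S}}
\newcommand{\Merge}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Optimal construction of $k$-nearest neighbor graphs\\
for identifying clusters that intersect}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for clustering by the connected components of a neighborhood graph usually require a gap between the clusters, and a separate step that removes background noise. We prove that the mutual $k$-nearest neighbor graph needs neither, provided that clusters which meet have different dimensions. With $k=\lceil\log^2n\rceil$, its components identify such clusters in any metric space, however they intersect. On intersecting manifolds, the symmetric $k$-nearest neighbor graph and the $\eps$-graph fail for every choice of their parameter. For manifolds we also prove matching upper and lower bounds on the error probability of the mutual graph. They show that the optimal $k$ is of order $\log^2 n$, in contrast to the order $n$ found for separated clusters. The smallest error probability is $\exp(-(\gamma+o(1))\log^2n)$, with an explicit constant $\gamma$ that depends only on the dimensions. Finally, we determine up to a constant factor the density contrast at which the mutual graph detaches a full-dimensional cluster from its background. For polylogarithmic $k$ this contrast is $\exp(\Theta(\sqrt{\log n}))$.
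\end{abstract}

\section{Introduction}

The simplest way to cluster a point cloud with a graph is to join neighboring points and report the connected components. The outcome depends on the type of graph and on the number $k$ of neighbors. Maier, Hein and von Luxburg \cite{MHL} proposed to choose both so as to maximize the probability that the components are the true clusters. For clusters at a positive distance from each other they proved upper bounds on the error probability. These bounds are best when $k$ is proportional to the sample size $n$. When all clusters are to be found, the bounds for the mutual and the symmetric $k$-nearest neighbor (kNN) graph are essentially the same. Background noise is removed in an extra step, which uses a density estimator and a level supplied by the user.

Many data sets do not have this form. A filament may run through a sheet, and both may be immersed in clutter. Then there is no gap between the clusters, and no single density level describes them. One would expect connected components to be useless here, since the support of the distribution is connected. Accordingly, methods for such data estimate local dimensions or tangent spaces, or use the spectrum of a graph Laplacian.

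We show that this expectation is correct for the symmetric kNN graph and the $\eps$-graph, but wrong for the mutual kNN graph. Where clusters of different dimensions meet, the mutual graph falls apart by itself: with high probability there is no path at all from the bulk of one cluster to the bulk of the other. Background noise is one more cluster, of higher dimension, and is cut off in the same way.

The question of \cite{MHL} can therefore be asked in this setting, and it has a different answer. The optimal $k$ is of order $\log^2n$. We prove this for the minimizer of the true error probability, which requires lower bounds as well as upper bounds, and we find the exact exponent of the minimum.

\section{Main constructions and results}

This section is informal. The assumptions and theorems are stated precisely in Sections~\ref{sec:ass} and~\ref{sec:exact}.

\paragraph{Neighborhood graphs.}
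The vertices are $n$ i.i.d.\ points in a metric space. Let $R_k(x)$ be the distance from the sample point $x$ to its $k$-th nearest other sample point. Two sample points $x,y$ are joined
\begin{itemize}
\item in the \emph{mutual kNN graph} $\Gmut(n,k)$ if $\dist(x,y)\le\min\{R_k(x),R_k(y)\}$,
\item in the \emph{symmetric kNN graph} $\Gsym(n,k)$ if $\dist(x,y)\le\max\{R_k(x),R_k(y)\}$,
\item in the \emph{$\eps$-graph} $\Geps(n,\eps)$ if $\dist(x,y)\le\eps$.
\end{itemize}
Increasing $k$ or $\eps$ only adds edges.

\paragraph{The cluster model.}
A cluster is a compact connected set carrying a measure under which balls of radius $u$ have mass of order $u^m$. We call $m$ its dimension. Manifolds are the main example, but fractals are allowed. Clusters of different dimensions may cross, be tangent, or contain one another. Two intersecting sets of the same dimension count as one cluster.

\paragraph{The cluster identification problem.}
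The \emph{core} of a cluster consists of its points at distance at least $\delta$ from all clusters of lower dimension, where $\delta>0$ is arbitrarily small and is not an input of the algorithm. We ask that the sample points of each core be connected, and that different cores not be connected. For disjoint clusters and small $\delta$ the cores are the whole clusters, and this is the noise-free identification problem of \cite{MHL}.

\paragraph{The clustering algorithms.}
The basic algorithm builds $\Gmut(n,k)$ and returns its connected components. We also consider a variant that first deletes the vertices of degree less than $\theta k$, for a small constant $\theta$.

\paragraph{Main results, intuitively.}
Suppose that at least two clusters meet. Below, $m<D$ range over the dimensions of pairs of clusters that meet, and logarithms are natural.

\begin{result}[Identification without a gap]
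The mutual kNN graph identifies all clusters with high probability if $C\log n\le k\le n^a$ with $a<\min(1-m/D)$. For manifolds this exponent is sharp.
\end{result}

\begin{result}[Optimal $k$]
For manifolds, every $k$ that minimizes the error probability is of order $\log^2n$. The minimum is $\exp(-(\gamma+o(1))\log^2n)$, where
\[
\gamma=\min\frac{(D-m)^2}{2m^2D\log 2}.
\]
\end{result}

The constant does not depend on the densities, the curvatures, or the angles of intersection. For a curve in planar noise it is $1/(4\log2)$. It has the same value for a curve that pierces a surface in $\R^{100}$ at a single point.

\begin{result}[Critical contrast]
Let a smooth domain in $\R^d$ be $\lambda$ times denser than the noise around it, and let $k\ge C\log n$ be polylogarithmic. The mutual graph starts to detach the domain from the noise when $\lambda$ is of order
\[
k\,(\log n)^{-(d+1)/4}\exp\sqrt{2(d-1)\log2\,\log n}.
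\]
\end{result}

\begin{result}[Type of graph]
For intersecting manifolds, no choice of parameter makes the symmetric kNN graph or the $\eps$-graph identify the clusters. In the mutual graph, deleting the vertices of low degree allows $k$ of order $n$ and makes the error probability exponentially small.
\end{result}

\paragraph{Proof techniques, intuitively.}
Let a cluster $M$ of dimension $m$ meet one of dimension $D>m$. The kNN radius on $M$ is about $r=(k/n)^{1/m}$, while the points of the other cluster are about $\ell=n^{-1/D}$ apart. A point at distance $h$ from $M$ finds $k$ points of $M$ within distance $h+O(r)$. In the mutual graph this limits the length of \emph{all} its edges. So along a path, the distance from $M$ can at most double in each step, up to $O(r)$.

To leave $M$, a path thus needs a sample point on each of the scales $r,2r,4r,\dots,\ell$. There are $L=\log_2(\ell/r)$ scales. On scale $2^jr$ a suitable point exists with probability about $2^{-D(L-j)}$, and the product of these probabilities is about $2^{-DL^2/2}$. Since $L$ is of order $\log n$, clusters merge with probability $\exp(-\Theta(\log^2n))$. They split with probability $\exp(-\Theta(k))$, and the two risks balance at $k\asymp\log^2n$.

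The merging probability grows very slowly with $k$, so locating the optimum requires its logarithm up to an error $O(L)$. At this precision it matters that each step must nearly double the distance from $M$. This confines the next point to a thin spherical cap and costs a further factor $L^{-(D+1)L/2}$. We obtain this factor from above by a moment recursion, and from below by an explicit construction.

\paragraph{Building blocks from the literature.}
The criterion of optimality comes from \cite{MHL}. So does the observation that edges of the mutual graph can be excluded by looking at the denser endpoint only. Our argument applies that observation repeatedly along a path. Von Luxburg \cite{Lux} remarks, on the basis of examples, that the mutual graph tends not to connect regions of different density; Result~3 quantifies this. The covering argument for connectedness follows \cite{Brito,MHL}. Isolated clumps as an obstruction to connectedness appear in \cite{BBSW}. Poissonization and Peierls arguments are standard \cite{Penrose}.

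The closest earlier work on mixed dimensions is by Arias-Castro \cite{AC}. He uses a similar regularity condition and analyzes components of $\eps$-graphs and of locally scaled graphs. He assumes a gap between the clusters, and suggests that estimating local densities or dimensions might narrow it when the dimensions differ. Theorem~\ref{thm:id} shows that no gap and no estimation are needed to identify the cores. The recent threshold theorem of Kinger, Dyballa and Zucker \cite{KDZ} for the mutual graph concerns disjoint manifolds of equal dimension. Cluster tree estimators \cite{CDKL,Bala} handle noise by thresholding the kNN radius. Deleting vertices of low degree is a known way to remove outliers \cite{HKF,AC}.

Intersecting manifolds have been treated with local dimension estimates \cite{HRS}, local homology \cite{BWM}, local PCA \cite{ALZ} and graphs with angle constraints \cite{GHL}. Bungert and Slep\v{c}ev \cite{BS} prove that on two intersecting manifolds of different dimensions, the normalized Laplacian of the $\eps$-graph decouples in the limit. That graph remains connected, and they name finite-sample guarantees as a direction for future work. We are not aware of an earlier result showing that an unmodified kNN graph disconnects at an intersection.

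\section{General assumptions and notation}\label{sec:ass}

\paragraph{The general model.}
The clusters $M_1,\dots,M_q$ are compact, connected and locally connected subsets of a metric space. The sample is drawn i.i.d.\ from a probability measure $\mu=\mu_1+\dots+\mu_q$. The measure $\mu_i$ is supported on $M_i$, and for some real $m_i>0$,
\[
c\,u^{m_i}\le\mu_i(B(x,u))\le C\,u^{m_i}\qquad(x\in M_i,\ 0<u\le1).
\]
Balls are closed. With a larger constant, the upper bound holds for all centers and all radii. Clusters of equal dimension are disjoint. A sample point drawn from $\mu_i$ has \emph{label} $i$ and \emph{dimension} $m_i$. Covering $M_i$ by $Cu^{-m_i}$ balls of radius $u$ shows that $\mu_j(M_i)=0$ if $m_j>m_i$.

We call $(i,j)$ a \emph{touching pair} if $m_i<m_j$ and $M_i\cap M_j\ne\emptyset$, and we assume that there is one. The pair is \emph{minimal} if no cluster of dimension strictly between $m_i$ and $m_j$ meets $M_i$.

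\paragraph{Identification.}
Let $F_i$ be the union of the clusters of dimension less than $m_i$. For fixed $\delta>0$ the core of $M_i$ is
\[
K_i=\{x\in M_i:\dist(x,F_i)\ge\delta\},
\]
with $K_i=M_i$ if $F_i=\emptyset$. Sample points in $K_i$ almost surely have label $i$, and $\mu(\bigcup_iK_i)\to1$ as $\delta\to0$. A graph can make two errors.
\begin{itemize}
\item \emph{Splitting} ($\Split$): for some $i$, two sample points of $K_i$ that lie in the same connected component of $M_i\setminus F_i$ are not connected in the graph.
\item \emph{Merging} ($\Merge$): two sample points in different cores are connected in the graph.
\end{itemize}
Paths may use all vertices of the graph. The graph \emph{identifies the clusters} if neither error occurs. We write $P_n(k)=\Pr(\Split\cup\Merge)$ for the error probability of $\Gmut(n,k)$. The event $\Split$ decreases with $k$, and $\Merge$ increases.

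\paragraph{The smooth model.}
This is the special case in which each $M_i$ is a compact $C^2$ submanifold of $\R^d$, possibly with boundary, and $\mu_i$ has a density with respect to its volume that is bounded above and away from zero. Dimension $d$ is allowed and represents background noise. For the lower bounds we need that intersections are not hidden. We therefore assume that for each touching pair $(i,j)$, some point of $M_i\cap M_j$ lies neither in $F_i$ nor on the boundary of the manifold $M_j$. No transversality is assumed. We take $\delta$ smaller than a constant depending on the clusters.

\paragraph{The contrast model.}
Here the amount of noise may vary with $n$. Let $\Omega\subset\R^d$, $d\ge2$, be a closed ball. Its interior contains one cluster $M$, a compact connected $C^2$ submanifold. Either $M$ has dimension $1\le m<d$ and no boundary, or $m=d$ and $M$ has a $C^2$ boundary. Thus $s=\min\{m,d-1\}$ is the dimension of the topological boundary $\partial M$. The sample is drawn from $\mu=(1-\beta)\mu_M+\beta\mu_\Omega$. The probability measures $\mu_M$ and $\mu_\Omega$ are fixed, with densities bounded above and away from zero on $M$ and $\Omega$. We assume $n^{-1/2}\le\beta\le\beta_0$ for a fixed $\beta_0<1$, and put $b=\beta n$.

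In this model $\Split$ is the event that the sample points in $M$ are not all connected. The event $\Merge$ is that one of them is connected to a point at distance at least $\delta$ from $M$. Again $\delta$ is a sufficiently small constant.

\paragraph{Further notation.}
Positive constants $c,C$ may change from line to line. They may depend on the model and on fixed parameters such as $\delta$, but not on $n$, $k$ or $\beta$. All statements are for sufficiently large $n$. Table~\ref{tab} lists the main quantities. Whenever all $L_{ij}$ exceed $1$, each minimum in the table is attained at a minimal pair, because each expression increases with $m_j$.

\begin{table}[ht]
\centering
\caption{Table of notations. Minima are over touching pairs $(i,j)$.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|}
\hline
$r_i=(k/n)^{1/m_i}$ & scale of the kNN radius on $M_i$\\
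$L_{ij}=\log_2(n^{-1/m_j}/r_i)$ & number of doublings from $M_i$ into $M_j$\\
$\alpha=\min\,(1-m_i/m_j)$ & critical exponent for $k$\\
$\gamma=\min\,(m_j-m_i)^2/(2m_i^2m_j\log2)$ & optimal error exponent\\
$\varphi(D,L)=\frac{D\log2}{2}L^2+\frac{D+1}{2}L\log L$ & cost of $L$ doublings in dimension $D$\\
$\Psi(k)=\min\,\frac{m_j\log2}{2}L_{ij}^2$ & cost of merging, leading term\\
$\Phi(k)=\min\,\varphi(m_j,L_{ij})$ & cost of merging for manifolds\\
\hline
\end{tabular}
\end{table}

If $k\le n^a$ with $a<\alpha$, all $L_{ij}$ are of order $\log n$. If $k$ is at most a fixed power of $\log n$, then
\begin{equation}\label{eq:Phi}
\Psi(k),\ \Phi(k)=\gamma\log^2n+O(\log n\,\log\log n).
\end{equation}

\section{Exact statements of the main results}\label{sec:exact}

\begin{theorem}[Identification of intersecting clusters]\label{thm:id}
In the general model, fix $0<a<\alpha$. For $C\log n\le k\le n^a$,
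\[
P_n(k)\le e^{-ck}+e^{-\Psi(k)+C\log n}.
\]
The bound remains valid if every sample point is moved arbitrarily, by at most $c\min_ir_i$, before the graph is built. (Membership in the cores refers to the original positions.)
\end{theorem}

The choice $k=\lceil\log^2n\rceil$ needs no knowledge of the distribution, and it makes the bound summable for every $\delta$. Suppose that the sets $M_i\setminus F_i$ are connected. Applying the Borel--Cantelli lemma and the law of large numbers along a sequence $\delta\to0$, we find that almost surely the $q$ largest components agree with the $q$ label classes up to $o(n)$ points. This is the analogue of exact identification in \cite{MHL}, obtained without a density estimate.

\begin{theorem}[Optimal $k$ and exact error exponent]\label{thm:opt}
In the smooth model, fix $0<a<\alpha$. For $C\log n\le k\le n^a$,
\begin{equation}\label{eq:two}
e^{-Ck}+e^{-\Phi(k)-C\log n}\ \le\ P_n(k)\ \le\ e^{-ck}+e^{-\Phi(k)+C\log n}.
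\end{equation}
If $k\ge n^{a'}$ for a fixed $a'>\alpha$, then $P_n(k)\to1$. Every minimizer $k^*$ of $P_n$ over $\{1,\dots,n-1\}$ satisfies
\[
c\log^2n\le k^*\le C\log^2n,\qquad
\log P_n(k^*)=-\gamma\log^2n+O(\log n\,\log\log n).
\]
\end{theorem}

In particular, consider disjoint manifolds of dimension less than $d$. Without noise, a suitable $k$ of order $n$ identifies them. Once any fixed proportion of uniform noise on a surrounding ball is added, that choice fails with probability tending to one.

The next theorem locates the largest admissible $k$ up to a constant factor, and includes full-dimensional clusters.

\begin{theorem}[Threshold for a cluster in background noise]\label{thm:thr}
In the contrast model put
\[
k_c=n\,b^{-m/d}\,(\log n)^{\frac{m(d+1)}{4d}}\,
\exp\Big(-\frac md\sqrt{2s\log2\,\log b}\Big).
\]
\begin{enumerate}
\item If $C\log n\le k\le c\,k_c$, then $P_n(k)\to0$. Moreover, the number of points outside $M$ that are connected to $M$ is $O\big(b\,(k/n)^{(d-s)/m}\big)$ in probability.
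\item If $k\ge C\max\{k_c,\log n\}$, then $\Pr(\Merge)\to1$.
\end{enumerate}
\end{theorem}

For $m=d$ and small $\beta$, the cluster is a level set of a density that jumps by a factor of order $\lambda=1/\beta$ at its boundary. Solving $k\asymp k_c$ for $\lambda$ gives Result~3. Here one uses that $k_c$ increases with $\lambda$, and that $\sqrt{\log b}=\sqrt{\log n}+O(1)$ at the solution.

\begin{theorem}[Failure of the symmetric graph and the $\eps$-graph]\label{thm:fail}
In the smooth model, let $(k_n)$ and $(\eps_n)$ be arbitrary sequences. The probability that $\Gsym(n,k_n)$ identifies the clusters tends to zero, and so does the probability that $\Geps(n,\eps_n)$ does.
\end{theorem}

The paths that cause merging in Theorem~\ref{thm:opt} pass through vertices with very few neighbors. At the price of a second parameter they can be removed.

\begin{theorem}[Deleting vertices of low degree]\label{thm:prune}
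In the general model there is $\theta_0>0$ with the following property. Fix $0<\theta\le\theta_0$, let $C\log n\le k\le cn$, and delete in one pass all vertices whose degree in $\Gmut(n,k)$ is less than $\theta k$. With probability at least $1-e^{-ck}$, no sample point of a core is deleted and the remaining graph identifies the clusters.
\end{theorem}

\section{Proofs}

Proposition~\ref{prop:conn} bounds the probability of splitting from both sides. Propositions~\ref{prop:iso} and~\ref{prop:esc} bound the probability of merging from above and from below. The theorems are deduced in Section~\ref{sec:thms}.

\subsection{Main propositions for cluster identification}

The \emph{intensity} of a set is the expected number of points in it. We use the Chernoff bounds for a binomial or Poisson variable $Y$:
\begin{equation}\label{eq:cher}
\Pr(Y\le\E Y/2)\le e^{-\E Y/8},\qquad
\Pr(Y\ge t)\le e^{-t/3}\quad\text{for }t\ge4\,\E Y.
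\end{equation}
When $k\ge C\log n$, a union bound over polynomially many events of probability $e^{-ck}$ only changes $c$.

\begin{lemma}[kNN radii]\label{lem:radii}
There are constants $c_0\le1\le C_0$ and $\theta_0>0$ such that for fixed $\delta'>0$ and $C\log n\le k\le cn$, the following hold with probability at least $1-e^{-ck}$, for all $i$ and all sample points $x$.
\begin{itemize}
\item[(R1)] $R_k(x)\le\dist(x,M_i)+C_0r_i$.
\item[(R2)] $R_k(x)>c_0r_i$ if $\dist(x,F_i)\ge\delta'$.
\item[(R3)] Every ball $B(z,c_0r_i/6)$ with $z\in M_i$ contains at least $\theta_0k+1$ sample points of $M_i$.
\end{itemize}
The same holds for the cluster $M$ of the contrast model, with $F_i=\emptyset$.
\end{lemma}

\begin{proof}
A maximal $r_i$-separated subset of $M_i$ has at most $Cn$ points. For large $C_0$, the balls of radius $(C_0-1)r_i$ around them have intensity at least $2k$. By \eqref{eq:cher} they all contain more than $k$ sample points, with the required probability. This gives (R1).

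If $\dist(x,F_i)\ge\delta'$, the ball $B(x,c_0r_i)$ meets only clusters of dimension at least $m_i$. Its intensity is at most $Cc_0^{m_i}k\le k/4$ for small $c_0$. Conditioning on each sample point in turn and using \eqref{eq:cher} gives (R2).

For (R3), take a maximal $(c_0r_i/12)$-separated subset of $M_i$. The balls of radius $c_0r_i/12$ around its points, intersected with $M_i$, have intensity at least $4\theta_0k$ for some $\theta_0>0$. Every ball in (R3) contains one of them, and \eqref{eq:cher} applies again.

In the contrast model, $\mu(B(x,u))\le Cu^m$ for all $x$ and $\mu(M\cap B(z,u))\ge cu^m$ for $z\in M$ and $u\le1$, uniformly in $\beta$. The proof used nothing else.
\end{proof}

\begin{proposition}[Within-cluster connectedness]\label{prop:conn}
In the general model, for $C\log n\le k\le cn$, the mutual graph satisfies $e^{-Ck}\le\Pr(\Split)\le e^{-ck}$. The upper bound also holds in the contrast model.
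\end{proposition}

\begin{proof}
By local connectedness, the components of $M_i\setminus F_i$ are open in $M_i$. So only finitely many components $V$ meet $K_i$, and each $K_i\cap V$ is compact. Cover $K_i\cap V$ by finitely many connected open subsets with closures in $V$, and link these by finitely many further such sets. The union of their closures is a compact connected set $V'$ with $K_i\cap V\subset V'\subset V$. Fix $\delta'\le\delta$ such that $\dist(V',F_i)\ge2\delta'$ for all these sets.

Assume (R2) and (R3). Any two sample points of $K_i\cap V$ are joined by a finite sequence in $V'$ with steps of length at most $c_0r_i/6$. Replace each intermediate point by a sample point of $M_i$ within distance $c_0r_i/6$. Consecutive points are now within distance $c_0r_i/2$, so by (R2) they are equal or adjacent. This proves the upper bound.

For the lower bound let $M_i$ have the smallest dimension, so that $K_i=M_i$, and fix $z\in M_i$. Both $p_1=\mu(M_i\cap B(z,r_i))$ and $p_2=\mu(B(z,4r_i))$ are of order $k/n$. The probability that $B(z,4r_i)$ contains exactly $k+1$ sample points, all in $M_i\cap B(z,r_i)$, is
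\[
\binom n{k+1}p_1^{k+1}(1-p_2)^{n-k-1}\ge\Big(\frac{np_1}{k+1}\Big)^{k+1}e^{-2np_2}\ge e^{-Ck}.
\]
These points have $R_k\le2r_i$ and hence no edge to any other point. Given this event, $M_i$ contains a further sample point with probability at least $1/2$.
\end{proof}

\paragraph{Notation near one cluster.}
Fix $M=M_i$ such that some $(i,j)$ is a touching pair. Put $m=m_i$, let $D$ be the least $m_j$ among these pairs, and let $\ell=n^{-1/D}$. An \emph{outside point} is a sample point whose label $j$ forms a touching pair $(i,j)$. In the contrast model put $D=d$ and $\ell=b^{-1/d}$, and call all sample points not in $M$ outside points. In both cases let
\[
r=(k/n)^{1/m},\qquad\rho=2C_0r,\qquad h(x)=\dist(x,M),\qquad g(x)=h(x)+2\rho .
\]
The intensity measure $\nu$ of the outside points satisfies
\begin{equation}\label{eq:frost}
\nu(B(x,u))\le C(u/\ell)^D\qquad\text{for all }x\text{ and all }u>0.
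\end{equation}
A \emph{chain of length $t$} is a sequence $x_0,\dots,x_t$ of distinct outside points with
\[
h(x_0)\le\rho,\qquad\dist(x_j,x_{j+1})\le h(x_j)+\rho\quad(0\le j<t).
\]
Under (R1), consider a self-avoiding path in the mutual graph that starts in $M$ and then visits only outside points. Without its first vertex it is a chain. This is the only place where the upper bounds of Theorems~\ref{thm:id}--\ref{thm:thr} use that the graph is the mutual one. Along a chain,
\begin{equation}\label{eq:double}
g(x_{j+1})\le2g(x_j),\qquad\text{and so}\qquad g(x_j)\le3\cdot2^j\rho .
\end{equation}
Let $Z_t$ be the number of chains of length $t$, and put $\nu_0=\nu(\{h\le\rho\})$.

\begin{proposition}[Cluster isolation]\label{prop:iso}
Let $\log\log n\le L\le\log_2(\ell/r)$. For integers $0\le t\le L$,
\begin{equation}\label{eq:Zt}
\E Z_t\le\nu_0\,C^t\,2^{-DLt+Dt^2/2}.
\end{equation}
In particular $\E Z_{\lfloor L\rfloor}\le\nu_0\,2^{-DL^2/2}e^{CL}$. In the smooth model and the contrast model,
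\begin{equation}\label{eq:Zsharp}
\E Z_{\lfloor L\rfloor}\le\nu_0\,e^{-\varphi(D,L)+CL}.
\end{equation}
\end{proposition}

\begin{proof}
Define $Tf(x)=\int_{B(x,h(x)+\rho)}f\,d\nu$. Summing over ordered tuples of distinct sample indices gives
\[
\E Z_t\le\int_{\{h\le\rho\}}T^t1\,d\nu .
\]
By \eqref{eq:frost} and \eqref{eq:double}, for every $\xi\ge0$,
\begin{equation}\label{eq:step}
T(g^\xi)\le C\,2^\xi\,\ell^{-D}g^{\xi+D}.
\end{equation}
Applying this with $\xi=0,D,\dots,(t-1)D$ yields $T^t1\le C^t2^{Dt(t-1)/2}(g/\ell)^{Dt}$. On $\{h\le\rho\}$ we have $g/\ell\le6C_02^{-L}$. This proves \eqref{eq:Zt}.

For \eqref{eq:Zsharp}, let $\Sigma$ be the union of the $D$-dimensional clusters that meet $M$. They are disjoint, so $\Sigma$ is a manifold. In the contrast model let $\Sigma=\Omega$. We can write $\nu=\nu'+\nu''$ with
\[
\nu'\le C\ell^{-D}\vol_\Sigma,\qquad\nu''(B(x,u))\le C\ell^{-D}u^{D+1}.
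\]
Let $W=(\log n)^{D+1}$, and define $w=1$ on $\Sigma$ and $w=W$ elsewhere. We claim that for $0\le\xi\le DL$ and $g(x)\le6C_0\ell$,
\begin{equation}\label{eq:step2}
T(wg^\xi)(x)\le C\,2^\xi(1+\xi)^{-(D+1)/2}\,\ell^{-D}\,w(x)\,g(x)^{\xi+D}.
\end{equation}
In this range $\xi\le C\log n$ and $g(x)\le n^{-c}$. The contribution of $\nu''$ is at most $CW2^\xi\ell^{-D}g(x)^{\xi+D+1}$, which suffices because $Wg(x)\le(1+\xi)^{-(D+1)/2}$. If $x\notin\Sigma$, the contribution of $\nu'$ is bounded by \eqref{eq:step}, which suffices because $W(1+\xi)^{-(D+1)/2}\ge1$. If $x\in\Sigma$, it is bounded by Lemma~\ref{lem:cap} below. This proves \eqref{eq:step2}.

By \eqref{eq:double}, every point of a chain of length $t\le L$ has $g\le6C_0\ell$. So we may start from $1\le w(x_t)$ and integrate out $x_t,x_{t-1},\dots,x_1$ using \eqref{eq:step2}. This gives \eqref{eq:Zt} with the additional factor
\[
W\prod_{j=0}^{t-1}(1+jD)^{-(D+1)/2}\le W\,(t!)^{-(D+1)/2}.
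\]
Take $t=\lfloor L\rfloor$, and use $t!\ge(t/e)^t$ and $W\le e^{(D+1)L}$.
\end{proof}

\begin{lemma}[Near-doubling steps lie in a cap]\label{lem:cap}
Let $\Sigma\subset\R^d$ be a compact $D$-dimensional $C^2$ submanifold, possibly with boundary. If $x\in\Sigma$, $g(x)\le c$ and $0\le\xi\le1/g(x)$, then
\[
\int_{\Sigma\cap B(x,h(x)+\rho)}g^\xi\,d\vol_\Sigma\le C\,2^\xi(1+\xi)^{-(D+1)/2}g(x)^{\xi+D}.
\]
\end{lemma}

\begin{proof}
Let $z$ be a point of $M$ nearest to $x$, and write $x-z=h(x)\omega$ with a unit vector $\omega$. Put $R=h(x)+\rho$ and $y=x+Rv$ with $|v|\le1$. Then $h(y)\le|y-z|\le h(x)|\omega+v|+\rho$. Hence
\[
g(y)\le g(x)\max\{|\omega+v|,\,3/2\}\le2g(x)\,e^{-(1-\ip\omega v)/8}.
\]
The second inequality uses $|\omega+v|^2/4\le1-(1-\ip\omega v)/2$ and $3/2\le2e^{-1/4}$.

Let $\pi$ be the orthogonal projection onto the tangent space $T_x\Sigma$. For small $R$, uniformly in $x$, it is injective on $\Sigma\cap B(x,R)$ with Jacobian at least $1/2$, and $|v-\pi v|\le CR$ for $y$ in this set. Choose orthonormal coordinates in $T_x\Sigma$ whose first axis contains $\pi\omega$, and write $u=\pi v$. Then $\ip\omega v\le|u_1|+CR$. Since $\xi R\le1$, the integral is at most
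\[
C(2g(x))^\xi R^D\int_{|u|\le1}e^{-\xi(1-|u_1|)/8}\,du
\le C(2g(x))^\xi R^D\int_0^1\tau^{(D-1)/2}e^{-\xi\tau/8}\,d\tau .
\]
The last integral is at most $C(1+\xi)^{-(D+1)/2}$, and $R\le g(x)$.
\end{proof}

\paragraph{Feet.}
We now describe the places where a path can leave $M$. In the smooth model, let $(i,j)$ be a minimal pair, and put $M=M_i$ and $N=M_j$. Fix a point $p\in M\cap N$ that is neither in $F_i$ nor on the boundary of $N$. Since $D>m$, there is a unit vector $\omega\in T_pN$ orthogonal to $T_pM$. This is why the angle of intersection plays no role. In the contrast model, let $N=\Omega$, let $p$ be any point of $\partial M$, and let $\omega$ be a unit normal at $p$, pointing outward if $m=d$. In both cases we call $p$ a \emph{foot}.

Let $\psi$ be the local inverse of the projection of $N$ onto its tangent space at $p$. For a small constant $u_0$, it maps $\{v\in T_pN:|v|\le u_0\}$ injectively into $N$. It is $2$-Lipschitz, does not decrease volume, and satisfies
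\begin{equation}\label{eq:chart}
|\psi(v)-p-v|\le C|v|^2,\qquad h(\psi(v))\ge\ip v\omega-C|v|^2 .
\end{equation}
To see the second inequality, note that $\ip{z-p}\omega\le C|z-p|^2$ for all $z\in M$, by smoothness and compactness. If $z\in M$ is nearest to $x=\psi(v)$, then $|z-p|\le2|x-p|$ and $h(x)\ge\ip{x-p}\omega-\ip{z-p}\omega$.

Decrease $u_0$ so that
\begin{equation}\label{eq:cone}
h(\psi(v))\ge0.8\,\tau\qquad\text{whenever }|v-\tau\omega|\le\tau/10\text{ and }0\le\tau\le u_0/2,
\end{equation}
and so that $B(p,4u_0)$ meets only clusters that contain $p$. By minimality, these clusters other than $M$ have dimension at least $D$. In the contrast model we require instead $B(p,4u_0)\subset\Omega$; all constants can be chosen uniformly in $p$. We assume $\delta\le u_0/4$. Then $\Merge$ occurs as soon as a sample point of $M\cap B(p,3u_0)$ is connected to a sample point of $N$ at distance $o(1)$ from $\psi(u_0\omega/2)$.

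We also use Poisson processes $\Pi^-\subset\Pi^+$ with intensity measures $n\mu/2$ and $2n\mu$, where $\Pi^+\setminus\Pi^-$ is independent of $\Pi^-$. Taking both as initial segments of an infinite i.i.d.\ sequence that extends the sample, we have
\begin{equation}\label{eq:sand}
\Pi^-\subset\{\text{sample points}\}\subset\Pi^+\qquad\text{with probability at least }1-e^{-cn}.
\end{equation}

\begin{proposition}[Escape from a cluster]\label{prop:esc}
Let $k\ge C\log n$ and $r\le\ell\log n$, and let
\[
\max\{\log\log n,\ \log_2(\ell/r)\}\le L\le2\log n .
\]
If there are $H\ge1$ feet at mutual distances at least $\ell\log^2n$, then in the mutual graph
\[
\Pr(\Merge)\ge(1-o(1))\Big(1-\exp\big(-He^{-\varphi(D,L)-CL}\big)\Big)-e^{-cn}.
\]
\end{proposition}

\begin{proof}
The path will first pass through a sequence of thin cells, whose occupation is the rare event. It will then follow a row of balls that are occupied with high probability.

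\emph{The cells.} Choose $c_1\le1$ so small that $n\mu(B(p,3c_1r))\le k/16$ for every foot $p$. Put $U=A\ell(\log n)^{1/D}$, where $A$ is a large constant, and
\[
a_j=c_1\,2^{-L-1}\ell\,(2-8/L)^j .
\]
Let $J$ be the first index with $a_J\ge U$. Since $L\ge\log\log n$, we have $J\le CL$. Consequently $a_j\ge c\,2^{j-L}\ell$ for $j\le J$. For a foot $p$ and $0\le j\le J$ define
\[
Q_j=\psi\Big(\big\{\tau\omega+v:\ a_j\le\tau\le(1+1/L)a_j,\ \ v\in T_pN,\ v\perp\omega,\ |v|\le a_j/\sqrt L\big\}\Big).
\]
The cell $Q_j$ lies in $B(p,2a_j)\setminus M$. So $Q_0\subset B(p,c_1r)$ and $Q_j\subset B(p,4U)$. The cells of all feet are pairwise disjoint.

Let $x\in Q_j$ and $y\in Q_{j+1}$. Their preimages under $\psi$ differ by at most $(1-6/L)a_j$ in the direction $\omega$, and by at most $3a_j/\sqrt L$ orthogonally to it. For $L\ge36$ we have $(1-6/L)^2+9/L\le(1-1/L)^2$. By \eqref{eq:chart}, and since $a_j\le2U=o(1/L)$,
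\begin{equation}\label{eq:short}
|x-y|\le(1-1/L)a_j+Ca_j^2<a_j-Ca_j^2\le\min\{h(x),h(y),U\}.
\end{equation}

\emph{The rare event.} The volume of the cells gives
\[
\nu(Q_j)\ge c\,(a_j/\ell)^DL^{-(D+1)/2}\ge c\,2^{-D(L'-j)},\qquad L'=L+\frac{D+1}{2D}\log_2L .
\]
If $\nu(Q_j)>1$, replace $Q_j$ by a subset of $\nu$-measure $1$. Let $\mathcal E_p$ be the event that every cell of $p$ contains exactly one point of $\Pi^+$, and that this point belongs to $\Pi^-$. Then
\[
\Pr(\mathcal E_p)=\prod_{j=0}^J\tfrac12\nu(Q_j)e^{-2\nu(Q_j)}
\ge c^{J+1}\,2^{-D(L'^2/2+L')}\ge e^{-\varphi(D,L)-CL}.
\]
The events $\mathcal E_p$ of different feet are independent.

\emph{The likely event.} Put $\tau_t=a_J+(t+2)U/10$ for those integers $t\ge0$ with $\tau_t\le u_0/2$, and let $B_t=\psi(\{v:|v-\tau_t\omega|\le U/10\})$. There are at most $n$ such sets. Points in consecutive members of the sequence $Q_J,B_0,B_1,\dots$ are at distance at most $0.7\,U$. By \eqref{eq:cone} they have $h\ge0.8\,U$. So, as in \eqref{eq:short}, they satisfy $|x-y|<\min\{h(x),h(y),U\}$.

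Let $\mathcal G_p$ be the event that
\begin{itemize}
\item[(a)] $M\cap B(p,c_1r)$ and every $B_t$ contain a point of $\Pi^-$;
\item[(b)] $B(p,3c_1r)$ contains at most $k/2$ points of $\Pi^+$ that lie in no cell;
\item[(c)] each of the balls $B(p,5U)$ and $B(\psi(\tau_t\omega),5U)$ contains at most $k/2$ points of $\Pi^+$ that lie neither in $M$ nor in a cell.
\end{itemize}
We have $\nu(B_t)\ge cA^D\log n$, and the balls in (c) have $\nu$-measure at most $CA^D\log n$. Choose first $A$ and then the constant in $k\ge C\log n$ large enough. Then $\Pr(\mathcal G_p)\to1$ uniformly in $p$ by \eqref{eq:cher}, and also $J+1\le k/2$.

None of the sets in (a)--(c) meets a cell of another foot. Indeed, cells lie in $\{h\le4U\}$, and by \eqref{eq:cone} a set in (a)--(c) that meets this region lies within distance $C(U+r)=o(\ell\log^2n)$ of $p$. The sets in (a) also avoid the cells of $p$. Hence $\mathcal G_p$ depends only on the processes outside the cells, and is independent of the whole family $(\mathcal E_{p'})_{p'}$. Select the first foot $p$ for which $\mathcal E_p$ occurs. It follows that, with the probability claimed in the proposition, \eqref{eq:sand} holds and $\mathcal E_p\cap\mathcal G_p$ occurs for some $p$.

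\emph{The path.} On this event pick a sample point from each of the sets
\[
M\cap B(p,c_1r),\ Q_0,\dots,Q_J,\ B_0,B_1,\dots
\]
Consecutive points $x,y$ are adjacent if both $B(x,|x-y|)$ and $B(y,|x-y|)$ contain at most $k$ sample points. For the first pair, these balls lie in the ball of (b). For every other pair, each of them avoids $M$ and lies in a ball of (c). In all cases they contain at most $k/2+J+1\le k$ sample points. The path ends within distance $U$ of $\psi(u_0\omega/2)$, so $\Merge$ occurs.
\end{proof}

\subsection{Proofs of the main theorems}\label{sec:thms}

\begin{proof}[Proof of Theorem~\ref{thm:id}]
For each cluster $M_i$ that meets a cluster of higher dimension, apply Proposition~\ref{prop:iso} with $L=\log_2(\ell/r)$ and $\nu_0\le n$. By Markov's inequality, except with probability $e^{-\Psi(k)+C\log n}$, none of these clusters has a chain of its length $\lfloor L\rfloor$. Assume this, together with the conclusions of Lemma~\ref{lem:radii}. By the proof of Proposition~\ref{prop:conn}, $\Split$ does not occur.

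Consider a self-avoiding path that starts at a point of label $i$ and then visits only points $x_0,x_1,\dots$ of dimension greater than $m_i$. We claim that it stays within distance $o(1)$ of $M_i$. If $M_i$ meets no cluster of higher dimension, then $x_0$ does not exist, by (R1). Otherwise (R1) gives \eqref{eq:double}, so $h(x_j)\le6C_0\ell$ for $j\le L$. These points therefore come from clusters that meet $M_i$, and they form a chain. Hence the path ends before $x_{\lfloor L\rfloor}$, and the claim follows.

Now take any component of the graph. Choose a vertex of smallest dimension in it, say with label $i$, and follow a self-avoiding path from this vertex. By the claim and (R1), the next vertex of dimension $m_i$ on the path is within distance $o(1)$ of $M_i$. It has label $i$, because clusters of equal dimension are a positive distance apart. Repeating the argument shows that the whole component lies within distance $o(1)$ of $M_i$. It has no vertex of lower dimension, and the cores of all other clusters of dimension at least $m_i$ are a fixed positive distance from $M_i$. So $\Merge$ does not occur.

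Finally, moving the points by at most $\sigma=c_0\min_ir_i/8$ changes all distances and all kNN radii by at most $2\sigma$. In terms of the original positions, every edge $xy$ then satisfies $\dist(x,y)\le R_k(x)+4\sigma\le h(x)+\rho$. The pairs used in Proposition~\ref{prop:conn} remain adjacent, since $c_0r_i/2+4\sigma\le c_0r_i$. The proof used no other property of the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The upper bound in \eqref{eq:two} follows from the preceding proof, using \eqref{eq:Zsharp}. For the lower bound, take a minimal pair attaining $\Phi(k)$, and apply Proposition~\ref{prop:esc} with $H=1$ and $L=L_{ij}$. Since $\Phi(k)=O(\log^2n)$, this gives
\begin{equation}\label{eq:mlow}
\Pr(\Merge)\ge e^{-\Phi(k)-C\log n}.
\end{equation}
Together with $P_n(k)\ge\frac12(\Pr(\Split)+\Pr(\Merge))$ and Proposition~\ref{prop:conn}, this proves \eqref{eq:two}.

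Let $k\ge n^{a'}$. As $\Merge$ increases with $k$, we may assume $k=\lceil n^{a'}\rceil$ and $\alpha<a'<1$. For a minimal pair attaining $\alpha$ we have $r/\ell\ge n^c$. Place $O(1/r)$ centers along the curve $\psi(\tau\omega)$, $0\le\tau\le u_0/2$, starting at $p$, with steps of length at most $c_0r/3$. The part of $N$ within distance $c_0r/3$ of a center has intensity at least $n^c$, so with probability tending to one all these sets contain sample points. For the center $p$ we take a sample point of $M$ instead, using (R3). By (R2), consecutive points are equal or adjacent. Hence $\Pr(\Merge)\to1$.

It remains to locate the minimizer. Let $k_0=\lceil A_0\log^2n\rceil$. By \eqref{eq:Phi} and \eqref{eq:two}, for a large constant $A_0$,
\begin{equation}\label{eq:k0}
P_n(k_0)\le2e^{-\Phi(k_0)+C\log n}=e^{-\gamma\log^2n+O(\log n\log\log n)}.
\end{equation}
Let $k_1=\lfloor\eta\log^2n\rfloor$. For every $k\le k_1$, monotonicity of $\Split$ and Proposition~\ref{prop:conn} give $P_n(k)\ge e^{-Ck_1}$. This exceeds $P_n(k_0)$ if the constant $\eta$ is small.

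Next let $k_2=A_1k_0$ for a fixed integer $A_1$. Passing from $k_0$ to $k_2$ lowers each $L_{ij}$ by $(\log_2A_1)/m_i$. All $L_{ij}$ are at least $c\log n$, and $\partial\varphi/\partial L\ge DL\log2$. Therefore
\[
\Phi(k_2)\le\Phi(k_0)-c\,\log A_1\,\log n,
\]
with $c$ independent of $A_1$. For every $k\ge k_2$, monotonicity of $\Merge$ and \eqref{eq:mlow} give $P_n(k)\ge e^{-\Phi(k_2)-C\log n}$. For large $A_1$ this exceeds the bound $2e^{-\Phi(k_0)+C\log n}$ in \eqref{eq:k0}.

Thus $k_1<k^*<k_2$. The value of $\log P_n(k^*)$ is bounded above by \eqref{eq:k0}, and below by \eqref{eq:mlow} and \eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thr}]
Put
\[
L_0=\frac1d\sqrt{\frac{2s\log b}{\log2}},\qquad L_c=L_0-\frac{d+1}{4d}\log_2\log n .
\]
Then $\log_2(\ell/r)=L_c+\frac1m\log_2(k_c/k)$. We have $\frac{d\log2}2L_0^2=\log\ell^{-s}$ and $\log L_0=\frac12\log\log n+O(1)$. When $\varphi$ is expanded at $L_c+\tau$ for fixed real $\tau$, the terms of order $L_0\log\log n$ cancel, and
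\begin{equation}\label{eq:crit}
\varphi(d,L_c+\tau)=\log\ell^{-s}+\big(\tau d\log2+O(1)\big)L_0 .
\end{equation}
For large $n$, the bound on the $O(1)$ term does not depend on $\tau$. Fix a large $\tau>0$.

(1) If $k\le2^{-m\tau}k_c$, Proposition~\ref{prop:iso} applies with $L=L_c+\tau$. The $\rho$-neighborhood of $\partial M$ has volume at most $C\rho^{d-s}$, so
\[
\nu_0\le Cb\,r^{d-s}\le C\ell^{-s}.
\]
By \eqref{eq:Zsharp} and \eqref{eq:crit}, $\E Z_{\lfloor L\rfloor}\to0$. Suppose that (R1) holds and $Z_{\lfloor L\rfloor}=0$. Every outside point connected to $M$ is then the end of a chain of length less than $L$, as one sees by starting a path at its last vertex in $M$. Such a point lies within distance $6C_0\ell<\delta$ of $M$. With Proposition~\ref{prop:conn}, this gives $P_n(k)\to0$. The number of these points is at most $\sum_{t<L}Z_t$. By \eqref{eq:Zt}, this sum has expectation at most
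\[
\nu_0\sum_{t\ge0}\big(C2^{-dL/2}\big)^t\le2\nu_0\le Cb\,(k/n)^{(d-s)/m}.
\]

(2) By monotonicity we may assume $k=\lceil C\max\{k_c,\log n\}\rceil$, where $C\ge2^{m\tau}$. If $k_c\ge\log n$, then $r\le\ell$. Otherwise $r\le(k/n)^{1/d}\le\ell k^{1/d}\le\ell\log n$. So Proposition~\ref{prop:esc} applies with $L=L_c-\tau$. The manifold $\partial M$ contains $H\ge c(\ell\log^2n)^{-s}$ feet at the required distances. By \eqref{eq:crit}, $He^{-\varphi(d,L)-CL}\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fail}]
Fix a minimal pair and a foot $p$. By passing to subsequences, it suffices to treat four cases: $k\to\infty$, $k$ constant, $\eps/\ell\to\infty$, and $\eps/\ell$ bounded.

\emph{Large parameters merge.} Let $k\to\infty$. By monotonicity we may assume $k\le\log n$. Put $u=c_2\ell k^{1/D}$ with a small constant $c_2$. Since $D\ge2$, we can take in $T_pN$ a two-dimensional square grid of mesh $u$ with adjacent corners $0$ and $\lfloor u_0/(2u)\rfloor u\,\omega$. Call a site $v$ \emph{good} if $\psi(B(v,u/2))$ contains a point of $\Pi^-$, and $B(\psi(v),5u)\setminus M$ contains fewer than $k$ points of $\Pi^+$. By \eqref{eq:cher}, each site is bad with probability at most $\eta_n$, where $\eta_n\to0$. The dependence between sites has bounded range.

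If the two corners are not joined by a path of good sites, they are separated by a self-avoiding path of bad sites, with diagonal steps allowed. This path runs from the side between the two corners to another side of the square. If it has $t$ sites, it starts within $t$ steps of one of the two corners. The probability of this is at most $\sum_{t\ge1}Ct\,8^t\eta_n^{ct}\to0$.

So assume that a good path exists and that \eqref{eq:sand} holds. Choose a sample point for each of its sites, starting from the far corner. Append a sample point of $M\cap B(p,u)$, which exists with probability tending to one because $nu^m\to\infty$. Let $x$ be the point chosen for a site $v$, and let $y$ be its successor. Then $|x-y|\le4u$ and $B(x,|x-y|)\subset B(\psi(v),5u)$. If $R_k(x)\ge|x-y|$, then $x$ and $y$ are joined in $\Gsym$. Otherwise one of the $k$ nearest neighbors of $x$ lies in $M$, and $x$ is joined to that neighbor. Hence the first point is connected to $M\cap B(p,3u_0)$, and $\Merge$ occurs.

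If $\eps/\ell\to\infty$, the same argument applies to $\Geps$ with $u=\min\{\eps/4,\ell\log n\}$. Only the first condition in the definition of a good site is needed.

\emph{Small parameters split.} We work with a Poisson process of intensity measure $n\mu$. Conditioning it to have $n$ points multiplies probabilities by at most $C\sqrt n$. It therefore suffices to find $cn$ independent local events, each of probability at least $c$, each of which cuts off a bounded number of points inside a fixed connected patch of a core. The patch contains further sample points with probability tending to one.

If $\eps\le A\ell$, take $cn$ disjoint balls $B(z,(A+1)\ell)$ with centers $z\in N$ near $\psi(u_0\omega/2)$. The local event is that such a ball contains exactly one point, and that this point lies in $N\cap B(z,\ell)$. The point is then isolated.

If $k$ is constant, take a cluster $M_j$ of the largest dimension, and put $u=n^{-1/m_j}$. Choose $cn$ centers $z$, more than $50u$ apart, in an interior patch of its core. This patch is a positive distance from all other clusters. The local event requires that $B(z,10u)$ contain exactly $k+1$ points, all in $B(z,u)$. It also requires more than $k$ points in $B(z',u)$ for every $z'$ in a maximal $u$-separated subset of $M_j\cap B(z,20u)\setminus B(z,12u)$.

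The $k+1$ central points have their $k$ nearest neighbors among themselves. By (R1) and monotonicity, all edges have length $o(1)$ with probability tending to one. So it remains to consider points $y\in M_j$ with $10u<|y-z|=o(1)$. The point at distance $13u$ from $z$ on the ray toward $y$ is within $o(u)$ of $M_j$. Hence one of the balls $B(z',u)$ lies within distance
\[
\big|\,|y-z|-13u\,\big|+3u<|y-z|-u
\]
of $y$. Thus $R_k(y)$ is smaller than the distance from $y$ to every central point, and the central points are cut off in $\Gsym$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Assume the conclusions of Lemma~\ref{lem:radii}. By (R2) and (R3), all sample points in the cores have degree at least $\theta_0k$, and so do all vertices of the paths constructed in Proposition~\ref{prop:conn}. They are not deleted, and $\Split$ does not occur.

For each dimension $m$ that occurs, let $h_m$ be the distance to the union of the clusters of dimension at most $m$, and put $\rho_m=C_0(k/n)^{1/m}$. By (R1), $R_k\le h_m+\rho_m$. Let $m'$ be the next larger dimension, if there is one. In any ball of radius $4\rho_m$, the points of dimension greater than $m$ have intensity at most
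\[
Cn\rho_m^{m'}\le Ck\,(k/n)^{m'/m-1}\le\theta k/4,
\]
because $k\le cn$. So with probability at least $1-e^{-ck}$, for every $m$, each such ball around a sample point contains fewer than $\theta k$ other points of dimension greater than $m$. Assume this as well.

Suppose that an edge of $\Gmut$ leads from the set $V_m=\{h_m\le\rho_m\}$ to a point $y\notin V_m$. Then $h_m(y)\le3\rho_m$, so $R_k(y)\le4\rho_m$. The point $y$ has no neighbor of dimension at most $m$, since such points have $R_k\le\rho_m$. Hence $y$ has degree less than $\theta k$ and is deleted. No remaining edge leaves $V_m$. Since $\rho_m<\delta$, cores of different dimensions are not connected.

Finally, consider the remaining component of a point of $K_i$, and put $m=m_i$. It avoids the sets $V_{m''}$ with $m''<m$, so none of its vertices has a neighbor of lower dimension in $\Gmut$. If it left the $\rho_m$-neighborhood of $M_i$, it would contain a vertex $y$ with $\rho_m<\dist(y,M_i)\le3\rho_m$. This vertex has $R_k(y)\le4\rho_m$. It has no neighbor in $M_i$, and the other clusters of dimension $m$ are too far away. So it would have been deleted. The component therefore meets no other core of dimension $m$.
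\end{proof}

\section{Discussion}

For separated clusters, the advice of \cite{MHL} is to take $k$ as large as one can afford, and the type of graph matters little when all clusters are sought. Both conclusions change once clusters of different dimensions meet. Of the three standard graphs only the mutual one works, and increasing $k$ beyond a constant multiple of $\log^2n$ makes it less reliable. The best mutual graph has $O(n\log^2n)$ edges, so reliability and sparsity no longer conflict. Exponentially small error probabilities remain available through Theorem~\ref{thm:prune}, but the admissible values of $\theta$ and $k/n$ there depend on the distribution.

The results have several limitations. The exponent $\gamma$ is small when the dimensions are large and close to each other, and the constants in our bounds depend on the dimensions. The effect should therefore be most visible for curves and surfaces, or when the dimensions differ widely. Points of a cluster that are very close to a cluster of lower dimension may be isolated or attached to that cluster, which is why identification is stated for the cores. If clusters of lower dimension cut $M_i$ into several parts, we make no claim about whether the graph joins these parts. Intersecting sets of the same dimension and comparable density are not separated. For them, methods based on directions, such as \cite{ALZ,GHL}, are still needed.

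Two constants remain undetermined. One is the constant in $k^*\asymp\log^2n$, which would require the exact exponential rate of splitting. The other is the constant in the threshold of Theorem~\ref{thm:thr}. For continuous densities we expect that transition to take place within a factor $1+o(1)$.

\end{document}
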